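\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}

\title{On weak convergence without total variation convergence under log-concave marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much of the discrepancy between weak and total variation convergence is visible in one-dimensional marginals. Under a mild regularity condition, Bariletto and Walker showed that densities on $\RR^d$ that converge weakly to a density, while staying away from it in total variation, have passing sets of diverging area. They interpreted this as oscillation along some directions. We ask whether the oscillation must at least prevent one marginal from being log-concave, and show that it must exactly when $d\leq3$. For $d\geq4$, every density whose marginals in all directions are log-concave is a weak limit of smooth positive densities with the same property, at total variation distance tending to one. The proof uses a planar Kakeya-type construction, and also shows that a generic law with log-concave marginals is singular when $d\geq 4$. Dimension four is critical. There, if the marginals are log-concave and the limit is standard Gaussian, the lower bound of order $1/\delta$ on the area of the passing sets, at L\'evy--Prokhorov distance $\delta$, improves to $\exp(c\delta^{-1/3})$.
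\end{abstract}

\section{Introduction}\label{sec:intro}

Weak convergence of probability measures on $\RR^d$ is determined by their one-dimensional marginals, while total variation convergence is not. In this article, we ask whether the \emph{shape} of the marginals can close the gap between the two, and we find that the answer changes between dimensions three and four.

The question comes from recent work on the geometry of this gap. Suppose that densities $f_j$ converge weakly to a density $g$ and stay bounded away from it in total variation. On the real line, \citet{bfw} showed, under an openness assumption, that the number of oscillations of $f_j$ around $g$ diverges. In $\RR^d$, \citet{bw} replaced this number by the $(d-1)$-dimensional measure of \emph{passing sets}, which surround the region where $f_j$ exceeds $g$. They proved that this measure grows at least like the inverse of the L\'evy--Prokhorov distance. They explain their examples in terms of one-dimensional oscillation occurring along some directions only. In their ``bridge-and-teeth'' sequence, for instance, the horizontal marginal oscillates ever faster and the vertical one is nearly flat.

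It is natural to hope that this explanation can be made into a theorem, which would say that \emph{some} marginal of $f_j$ has to oscillate. We test a very weak form of this statement, namely that some marginal of $f_j$ fails to be log-concave. For $d\leq 3$ this form is true (Theorem~\ref{thm:low}). Our main result is that it is false for every $d\geq4$, at every limit with log-concave marginals, and with the largest possible total variation gap (Theorem~\ref{thm:main}). When $g$ is standard Gaussian, we can also make every marginal of every $f_j$ cross the standard normal density exactly twice. From dimension four on, therefore, the divergence of the passing sets cannot be upgraded to oscillation of a marginal, whether this is measured by modes, by crossings, or by a loss of log-concavity.

The difficulty lies in dimension four, where the conclusion of Theorem~\ref{thm:low} fails only by a logarithm. Theorem~\ref{thm:passing} makes this precise for the standard Gaussian limit: with log-concave marginals, the passing sets must have area at least $\exp(c\delta^{-1/3})$ at L\'evy--Prokhorov distance $\delta$. A counterexample must therefore have structure at exponentially small scales.

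Our construction has three steps. To preserve log-concavity, we need perturbations whose marginals have second derivatives that are bounded \emph{above} by a small constant. First, the product of two independent smooth random variables has a characteristic function with leading term $\kappa/|\tau|$, where $\kappa\geq 0$. By spending two coordinates on such a product, we reduce the one-sided condition on two derivatives to a one-sided condition on the first-order operator $|D|=(-\partial^2)^{1/2}$. Second, in the remaining two coordinates, mixtures of straight lines are well suited to the latter condition. Such mixtures can concentrate on sets of very small area, as in the Kakeya problem \citep{besicovitch}. Third, we add up many flattened copies of the resulting function in random positions, and iterate.

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:from} discusses earlier work and introduces the class of laws that we study. Section~\ref{sec:main} contains the main results and their proofs, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

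\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\lambda_d$ for Lebesgue measure, $\mathcal H^{d-1}$ for Hausdorff measure, $B(x,r)$ for a closed ball, $S^{d-1}$ for the unit sphere, and $A^r$ for the open $r$-enlargement of a set $A$. The laws $F,G,F_j$ have densities $f,g,f_j$ when these exist. The standard Gaussian law on $\RR^d$ is $\Gamma$, with density $\gamma$, and $\delta_0$ is the unit mass at zero. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$.

\subsection{Probability metrics and passing sets}

The total variation distance is $d_{TV}(F,G):=\sup_A|F(A)-G(A)|$. The L\'evy--Prokhorov distance $d_w(F,G)$ is the infimum of those $\delta>0$ for which $F(A)\leq G(A^\delta)+\delta$ and $G(A)\leq F(A^\delta)+\delta$ for all Borel sets $A$. It is a complete metric for weak convergence \citep{billingsley}.

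Following \citet{bw}, we call $(F,G)$ \emph{TV-regular} if $d_{TV}(F,G)=F(A)-G(A)$ for some non-empty closed set $A$. This holds, for example, when $f$ and $g$ are continuous. Having fixed such an $A$, the \emph{passing sets} are $P_t(f,g):=\{x:\operatorname{dist}(x,A)=t\}$ for $t>0$. As in that paper, the coarea formula gives
\begin{equation}\label{eq:coarea}
\lambda_d(A^r\setminus A)=c_{d-1}\int_0^r\mathcal H^{d-1}\bigl(P_t(f,g)\bigr)\,dt,
\end{equation}
where $c_{d-1}>0$ is a normalizing constant.

\subsection{Marginals and the inversion formula}

For $\theta\in S^{d-1}$, the \emph{marginal} $F^\theta$ is the image of $F$ under $x\mapsto\theta\cdot x$. For an integrable function $u$, possibly signed, $u^\theta$ is the density of the image of $u(x)\,dx$. With $\widehat u(z):=\int e^{-iz\cdot x}u(x)\,dx$, we have $\widehat{u^\theta}(\tau)=\widehat u(\tau\theta)$.

On the line, $|D|$ denotes the Fourier multiplier $|\tau|$, so that $|D|^2p=-p''$. If $p\in C_c^\infty(\RR)$, then $|D|p$ is smooth, has integral zero, and satisfies
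\begin{equation}\label{eq:kernel}
|D|p(s)=-\frac1\pi\int\frac{p(z)}{(s-z)^2}\,dz\qquad\text{outside the support of }p.
\end{equation}
Fourier inversion in polar coordinates gives Radon's formula \citep{helgason}: for $\varphi\in C_c^\infty(\RR^d)$ and integrable $u$,
\begin{equation}\label{eq:radon}
\int\varphi u\,dx=\frac{1}{2(2\pi)^{d-1}}\int_{S^{d-1}}\int_\RR\bigl(|D|^{d-1}\varphi^\theta\bigr)\,u^\theta\,ds\,d\theta .
\end{equation}

\subsection{Log-concave laws on the line}

A law on $\RR$ is \emph{log-concave} if it is a point mass or has a density with concave logarithm. This class is closed under convolution and weak limits \citep[Chapter 2]{dj}. We also use the following fact.

\begin{lemma}\label{lem:lc}
Suppose that log-concave densities $p_j$ on $\RR$ converge weakly to a density $p$. Then $p$ is log-concave and $p_j\to p$ in $L^1$. On every compact interval in the interior of the support of $p$, we have $\log p_j\to\log p$ uniformly, and the derivatives $(\log p_j)'$ are eventually uniformly bounded and converge almost everywhere to $(\log p)'$.
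\end{lemma}

Log-concavity of $p$, together with convergence in $L^1$ and almost everywhere, is Proposition 2 of \citet{cs}. The remaining claims are standard properties of convergent concave functions \citep[Theorems 10.8 and 24.5]{rockafellar}.

\section{From passing sets to marginals}\label{sec:from}

Shape constraints have long been used to strengthen weak convergence. On the line, unimodality suffices \citep{hk}, and \citet{walker} treats a bounded number of modes. In $\RR^d$, log-concavity of the \emph{joint} densities suffices \citep{cs,shd}, and \citet{meckes} give quantitative versions. The theorem of \citet{bw} needs no shape constraint, and a revised version of their paper adds a partial converse. Their results concern the joint density and place no restriction on its marginals.

Constraints on the marginals alone are less well understood. They underlie the random projection test of log-concavity of \citet{dunn}, and \citet{saumard} raises the question of the existence of a density under a related constraint. We work with the following class.

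\begin{definition}
We denote by $\LL_d$ the set of probability measures $F$ on $\RR^d$ such that $F^\theta$ is log-concave for every $\theta\in S^{d-1}$.
\end{definition}

The class $\LL_d$ is weakly closed, and is therefore a complete metric space under $d_w$. It is larger than the class of log-concave laws. A classical example is the uniform law on the sphere in $\RR^3$, whose marginals are uniform by Archimedes' theorem. That law is singular, but its mass lies on the boundary of the convex hull of its support. To separate weak from total variation convergence, we need irregular behavior inside that hull. We produce it by perturbing densities of the following kind.

\begin{definition}
A probability density $f$ on $\RR^d$ is \emph{admissible} if it is smooth and positive, the functions $f^\theta(s)$, $(f^\theta)'(s)$ and $(f^\theta)''(s)$ are continuous in $(\theta,s)$, and $f^\theta>0$ and $(\log f^\theta)''<0$ everywhere.
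\end{definition}

\begin{proposition}\label{prop:admissible}
The laws with admissible densities are dense in $\LL_d$. Moreover, let $f$ be admissible. Suppose that the smooth functions $u_\eta$, $\eta>0$, are supported in a fixed ball and satisfy
\[
\int u_\eta=0,\qquad u_\eta\geq -f/2,\qquad \sup_{\theta,s}\,(u_\eta^\theta)''(s)\to0\quad\text{as }\eta\to0.
\]
Then $u_\eta^\theta\to0$ in $C^1(\RR)$, uniformly in $\theta$. The densities $f+u_\eta$ converge weakly to $f$ and are admissible for small $\eta$.
\end{proposition}

\begin{proof}
Let $F\in\LL_d$. It is enough to show that $F*N(0,2\sigma^2I)$ is admissible for each $\sigma>0$, and only the strict concavity needs proof. Each marginal has the form $a*b$, where $b$ is the $N(0,\sigma^2)$ density and $a=F^\theta*b$ is smooth, positive and log-concave. From $(a*b)'=a'*b=a*b'$ and $(a*b)''=a'*b'$, we get
\[
(\log (a*b))''(s)=\sigma^{-2}\operatorname{Cov}\bigl((\log a)'(X),X\bigr),
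\]
where $X$ has density proportional to $a(x)b(s-x)$. The covariance is negative because $(\log a)'$ is non-increasing and not constant.

For the second part, suppose that $p$ is smooth and supported in $[-L,L]$, with $p''\leq\kappa$. Integrating from each endpoint gives $|p'|\leq2L\kappa$, and hence $|p|\leq4L^2\kappa$. This proves the $C^1$ convergence, and weak convergence follows from the Cram\'er--Wold theorem. Finally, $(\log p)''=p''/p-(p'/p)^2$ is increasing in $p''$. Since $f^\theta$ and $-(\log f^\theta)''$ are bounded away from zero on $S^{d-1}\times[-L,L]$, admissibility persists for small $\eta$.
\end{proof}

No lower bound on $(u_\eta^\theta)''$ is required in Proposition~\ref{prop:admissible}, so the marginals may develop very sharp concave corners. Our construction uses this freedom.

\section{Main results}\label{sec:main}

We begin with the principal result of the article. Since $\LL_d$ is closed, its assumption on $G$ is necessary.

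\begin{theorem}\label{thm:main}
Let $d\geq4$, and let $G\in\LL_d$ have a density. Then there are smooth positive probability densities $f_1,f_2,\dots$ on $\RR^d$ such that
\begin{enumerate}
\item[(i)] $d_{TV}(F_j,G)\to1$,
\item[(ii)] $d_w(F_j,G)\to0$,
\item[(iii)] $f_j^\theta$ is strictly log-concave for every $j$ and every $\theta\in S^{d-1}$.
\end{enumerate}
Moreover, the laws that are singular with respect to $\lambda_d$ contain a dense $G_\delta$ subset of $(\LL_d,d_w)$.
\end{theorem}

The proof iterates the following perturbation. The essential point is that $c_*$ does not depend on $\eta$.

\begin{proposition}\label{prop:key}
For $d\geq4$ there is $c_*>0$ such that, for every $\eta>0$, some $u\in C_c^\infty((0,1)^d)$ satisfies
\[
\int u=0,\qquad u\geq-\frac12,\qquad\int|u|\geq c_*,\qquad (u^\theta)''(s)\leq\eta\quad\text{for all }\theta,s.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
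Let $\mathcal A(f):=\int\sqrt{f\gamma}$. For $u$ as in Proposition~\ref{prop:key}, write $u=(\sqrt{1+u}-1)(\sqrt{1+u}+1)$. The Cauchy--Schwarz inequality gives
\[
\int_{(0,1)^d}\sqrt{1+u}\leq1-c_*^2/8.
\]
Let $f$ be admissible. Partition a large cube $K$ into finitely many small cubes $K_i$, and set $m_i:=\inf_{K_i}f$. Let $u_i$ be the copy of $u$ on $K_i$ obtained by translating and dilating its argument, and put $f_\eta:=f+\sum_im_iu_i$. On $K_i$ we have $f_\eta=(f-m_i)+m_i(1+u_i)$, so
\[
\mathcal A(f_\eta)\leq\int_{K^c}\sqrt{f\gamma}+\sum_i\int_{K_i}\sqrt{(f-m_i)\gamma}
+\Bigl(1-\frac{c_*^2}8\Bigr)\sum_i\lambda_d(K_i)\sqrt{m_i\sup_{K_i}\gamma}.
\]
The right-hand side does not depend on $\eta$. By continuity, it is at most $(1-c_*^2/16)\mathcal A(f)$ if $K$ is large enough and the partition is fine enough. Fix such a partition and let $\eta\to0$. By Proposition~\ref{prop:admissible}, $f_\eta$ is eventually admissible and converges weakly to $f$.

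Thus $\mathcal A$ can be reduced by a fixed factor through an arbitrarily small change in $d_w$. Start from an admissible density close to $G$ and repeat this step finitely many times. We obtain an admissible $f_j$ with $d_w(F_j,G)<1/j$ and $\mathcal A(f_j)<1/j$. The open set $O_j:=\{f_j>\gamma\}$ satisfies
\[
\Gamma(O_j)+F_j(O_j^c)=\int\min(f_j,\gamma)\leq\mathcal A(f_j)<1/j.
\]
Since $G\ll\Gamma$, we have $G(O_j)\to0$ while $F_j(O_j)\to1$. This proves (i)--(iii).

For the last claim, let $\mathcal U_n$ consist of those $F\in\LL_d$ for which $\Gamma(O)+F(O^c)<2^{-n}$ for some open set $O$. The set $\mathcal U_n$ is open by the portmanteau theorem. It is dense because the construction of $f_j$ did not require $G$ to have a density. By Baire's theorem $\bigcap_n\mathcal U_n$ is dense, and its members are singular by the Borel--Cantelli lemma.
\end{proof}

The next two subsections prove Proposition~\ref{prop:key}. In them, $J$ is a sufficiently large power of two, $\alpha:=1/100$, and constants never depend on $J$. We fix a smooth even probability density $\psi$ that is positive exactly on $(-1,1)$, and we put
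\[
\rho(\xi):=2\psi(2\xi-1),\qquad\psi_J(t):=2^J\psi(2^Jt).
\]
We also fix a smooth even function $\chi$ with $1_{[-1,1]}\leq\chi\leq1_{[-2,2]}$.

\subsection{A compressed family of lines}

Consider the lines $t=y\xi+h(\xi)$ in the $(y,t)$-plane, with slopes $\xi\in[0,1]$. Thickening them to width $2^{-J}$ and averaging gives
\[
U(y,t):=\int\rho(\xi)\,\psi_J\bigl(t-y\xi-h(\xi)\bigr)\,d\xi .
\]
It is classical that strips of this width can be compressed by a factor of order $J$ and no more \citep{cordoba,keich}. We need this optimal compression with the additional property that the Fourier coefficients of $h'$ have a small absolute sum. The second moment computation below is C\'ordoba's, and the third moment computation follows the method used for Gaussian local times \citep{berman}.

\begin{lemma}\label{lem:lines}
There is a function $h=\sum_{k=0}^Jh_k$, with $h_k(\xi)=a_k2^{-k}\cos(2^k\xi+\vartheta_k)$ and $a_k\geq0$, such that
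\[
\sum_ka_k\leq CJ^\alpha,\qquad\sum_ka_k^2\leq C,\qquad\lambda_2\{(y,t):|y|\leq C,\ U(y,t)\geq cJ\}\geq\frac cJ.
\]
\end{lemma}

\begin{proof}
Let $\sigma_k:=(\gcd(k,J)/J)^{1-\alpha}$ for $0\leq k\leq J$. At most $2^{n+1}$ indices have $\gcd(k,J)/J=2^{-n}$, so $\sum\sigma_k\leq CJ^\alpha$ and $\sum\sigma_k^2\leq C$. Any $m$ consecutive indices include a multiple of the largest power of two not exceeding $m$, and for this index
\begin{equation}\label{eq:ruler}
\sigma_k\geq\bigl(m/(2J)\bigr)^{1-\alpha}.
\end{equation}
Take $h_k(\xi):=\sigma_k2^{-k}(Z_k\cos2^k\xi+Z_k'\sin2^k\xi)$, where the $Z_k$ and $Z_k'$ are independent standard normal variables. Write $\omega:=2^{-J}$.

\emph{Third moment.} Expand $\int U^3$ as an integral over $\xi_1<\xi_2<\xi_3$. Let $p\geq q$ be the lengths of the two gaps, and let $D_p,D_q$ be the averages of $h'$ over them. The product of the three factors $\psi_J$ vanishes unless $|y+D_p|\leq2\omega/p$ and $|y+D_q|\leq2\omega/q$. Its integral over $(y,t)$ is therefore at most
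\[
\frac{C}{\omega p}\,1_{\{|D_p-D_q|\leq4\omega/q\}}.
\]
The triples with $q\leq\omega$ contribute at most $C\int_0^1\min(p,\omega)(\omega p)^{-1}dp\leq CJ$.

For the other triples, choose $0\leq k\leq l<J$ with $2^kp\in(\frac12,1]$ and $2^lq\in(\frac12,1]$. The variable $D_p-D_q$ is centered Gaussian with variance $\sum_n\sigma_n^2|e_{n,p}-e_{n,q}|^2$, where $e_{n,p}$ and $e_{n,q}$ are the averages of $e^{i2^n(\xi-\xi_2)}$ over the two gaps. For $n=k$, their imaginary parts have opposite signs and $|\operatorname{Im}e_{k,p}|\geq c$. For $k+4\leq n\leq l$, we have $|e_{n,p}|\leq1/4$ and $|e_{n,q}|\geq9/10$. By \eqref{eq:ruler}, the standard deviation is thus at least $c((l-k+1)/J)^{1-\alpha}$. Hence
\[
\PP\bigl(|D_p-D_q|\leq4\omega/q\bigr)\leq\frac{C\omega}{q}\Bigl(\frac J{l-k+1}\Bigr)^{1-\alpha}.
\]
The integral of $1/(pq)$ over each dyadic range is bounded, so
\[
\EE\int U^3\leq CJ+C\sum_{0\leq k\leq l<J}\Bigl(\frac J{l-k+1}\Bigr)^{1-\alpha}\leq CJ^2.
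\]
By Markov's inequality, we can fix a realization with $\sum a_k\leq CJ^\alpha$, $\sum a_k^2\leq C$ and $\int U^3\leq CJ^2$.

\emph{Second moment.} For $\xi\in[0,1]$, let $H(\xi)$ be the supremum of $|h(\xi')-h(\xi)|/|\xi'-\xi|$ over $\xi'\in[0,1]\setminus\{\xi\}$. The Hardy--Littlewood maximal inequality gives
\begin{equation}\label{eq:maximal}
\int_0^1H^2\leq C\int_0^{2\pi}(h')^2\leq C.
\end{equation}
Choose a constant $L$ such that $H\leq L-2$ on at least half of $[\frac14,\frac34]$. If $H(\xi)\leq L-2$ and $\xi'\in[0,1]$ satisfies $|\xi-\xi'|\geq\omega$, then
\[
\int_{-L}^L\int_\RR\psi_J(t-y\xi-h(\xi))\,\psi_J(t-y\xi'-h(\xi'))\,dt\,dy=\frac1{|\xi-\xi'|}.
\]
Consequently $\int_{|y|\leq L}U^2\geq cJ$, while $\int_{|y|\leq L}U=2L$. For a small constant $c'$, the set $S:=\{|y|\leq L,\ U\geq c'J\}$ therefore satisfies
\[
\frac{cJ}2\leq\int_SU^2\leq\lambda_2(S)^{1/3}\Bigl(\int U^3\Bigr)^{2/3}\leq C\lambda_2(S)^{1/3}J^{4/3}.
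\]
This is the last claim.
\end{proof}

We must now cut the lines to finite length while keeping a one-sided bound on $|D|$ of the marginals. We compensate for the error caused by the cut by blurring part of each line. The device is in the spirit of the majorization argument of \citet{rubio}.

\begin{lemma}\label{lem:planar}
Let $h$ be as in Lemma~\ref{lem:lines}, and let $R:=C_0J^\alpha$ for a large constant $C_0$. There is a smooth probability density $\beta$, supported in $[-2,2]$, such that the function
\begin{equation}\label{eq:v}
v(y,t):=\chi(y/R)\int\rho(\xi)\bigl[\beta(t-y\xi-h(\xi))-\psi(t-y\xi)\bigr]\,d\xi
\end{equation}
has the following properties:
\begin{enumerate}
\item[(a)] for every $\xi\in\RR$, the function $p_\xi(s):=\int v(y,s+y\xi)\,dy$ satisfies $|D|p_\xi\geq-CR$;
\item[(b)] $v$ is supported in $B(0,CR)$, $\int|v|\leq CR$, $v\geq-C$ and $|\nabla v|\leq C4^J$;
\item[(c)] the set $\{v\geq cJ\}$ has measure at least $c/J$;
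\item[(d)] $\int\min(|v|,v^2)\leq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_*:=1+\sum a_k$, and take $C_0$ large enough that $R\geq2a_*$. The constants in Steps 1 and 2 do not depend on $C_0$.

\emph{Step 1: an identity.} Fix $\xi\in\RR$ and let $\Delta(x):=h(\xi+x)-h(\xi)$. Let $\mu$ be the image of $\chi(y/R)\rho(\xi+x)\,dy\,dx$ under $(y,x)\mapsto yx+\Delta(x)$. As distributions,
\[
|D|\mu=\int\rho(\xi+x)\,k_x(\cdot-\Delta(x))\,dx,\qquad k_x(s):=\frac1{Rx^2}(|D|\chi)\Bigl(\frac s{R|x|}\Bigr).
\]
The pairing of a translate of $k_x$ with a fixed test function is bounded near $x=0$ and is $O(x^{-2})$ at infinity, so integrals of this kind converge. By \eqref{eq:kernel}, for $|z|\leq R|x|/2$,
\begin{equation}\label{eq:kbounds}
|k_x(s-z)|\leq\frac{CR}{(R|x|+|s|)^2},\qquad|k_x'(s-z)|\leq\frac{CR}{(R|x|+|s|)^3}.
\end{equation}
Also $\widehat{k_x}(\tau)=R|\tau|\widehat\chi(Rx\tau)$, so that $\int\widehat{k_x}(\tau)e^{-i\tau bx}dx=2\pi\chi(b/R)$ for $\tau\neq0$. Thus
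\begin{equation}\label{eq:identity}
\int_\RR k_x(\cdot-bx)\,dx=2\pi\delta_0\qquad\text{whenever }|b|\leq R.
\end{equation}
It follows that $|D|\mu=\rho(\xi)(2\pi\delta_0+E_1)+E_2$, where
\begin{align*}
E_1(s)&:=\int_\RR\bigl[k_x(s-\Delta(x))-k_x(s-h'(\xi)x)\bigr]\,dx,\\
E_2(s)&:=\int_\RR\bigl[\rho(\xi+x)-\rho(\xi)\bigr]k_x(s-\Delta(x))\,dx.
\end{align*}
Both integrals converge absolutely in $L^1_{\rm loc}(ds)$. Near $x=0$ this follows from the smoothness of $h$ and $\rho$, together with $\|k_x\|_1\leq C/|x|$ and $\|k_x'\|_1\leq C/(Rx^2)$. At infinity it follows from \eqref{eq:kbounds}. It is therefore enough to bound $E_1(s)$ and $E_2(s)$ for $s\neq0$.

\emph{Step 2: the errors.} Let $Q_r(s):=r/(\pi(r^2+s^2))$ be the Cauchy density of scale $r$, and let
\[
\overline Q_r(s):=\frac1r\int_0^rQ_z(s)\,dz=\frac1{2\pi r}\log\Bigl(1+\frac{r^2}{s^2}\Bigr),\qquad r_k:=R2^{-k}.
\]
Fix $s\neq0$. By \eqref{eq:kbounds} and \eqref{eq:identity}, $\int k_x(s-bx)\,dx=0$ for every $|b|\leq R/2$. In $E_1(s)$ we may thus replace $h'(\xi)$ by $b:=\sum_{k:\,r_k>|s|}h_k'(\xi)$. Since $|\Delta(x)|$ and $|bx|$ are at most $R|x|/2$, we obtain
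\[
|E_1(s)|\leq CR\int\frac{|\Delta(x)-bx|}{(R|x|+|s|)^3}\,dx.
\]
An index with $r_k>|s|$ contributes at most $2a_k\min(2^kx^2,|x|)$ to the numerator. Substituting $z=R|x|$, its contribution to the bound is at most
\[
\frac{Ca_k}R\int_0^\infty\frac{\min(z^2/r_k,z)}{(z+|s|)^3}\,dz\leq\frac{Ca_k}{Rr_k}\Bigl(1+\log\frac{r_k}{|s|}\Bigr).
\]
An index with $r_k\leq|s|$ contributes at most $2a_k2^{-k}$ to the numerator, and hence at most $Ca_kr_k/(Rs^2)$ to the bound. Together, these estimates give $|E_1|\leq(C/R)\sum_ka_k\overline Q_{r_k}$.

Since $\rho\geq0$ has a bounded second derivative, $|\rho'|\leq C\sqrt\rho$. For $|x|\leq1$, it follows that
\[
|\rho(\xi+x)-\rho(\xi)|\leq C\bigl(\sqrt{\rho(\xi)}\,|x|+x^2\bigr)\leq C\bigl(R^{-1}\rho(\xi)|x|^{1/2}+R|x|^{3/2}\bigr).
\]
By \eqref{eq:kbounds}, $|k_x(s-\Delta(x))|$ is bounded both by $C|x|^{-1}Q_{R|x|}(s)$ and by $C/(Rx^2)$. Use the first bound for the term containing $\rho(\xi)$, and the second for the other term and for $|x|>1$. This gives $|E_2|\leq(C/R)\rho(\xi)\int_0^1x^{-1/2}Q_{Rx}\,dx+C$.

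Now define the probability density
\[
M:=\frac1{a_*}\Bigl(\sum_ka_k\overline Q_{r_k}+\frac12\int_0^1x^{-1/2}Q_{Rx}\,dx\Bigr),
\]
which does not depend on $\xi$. Fixing $C_0$ large enough, we have shown that
\begin{equation}\label{eq:almost}
|D|\mu\geq2\pi\rho(\xi)\bigl(\delta_0-M/5\bigr)-C.
\end{equation}

\emph{Step 3: the blur.} The density $M$ is a mixture of centered Cauchy densities. Since $Q_r*Q_{r'}=Q_{r+r'}\leq2Q_r+2Q_{r'}$, we have $M*M\leq4M$. Since $M(s)\leq1/|s|$, the truncation $M_1:=M1_{[-1,1]}$ satisfies $M_1\geq M-1$. Therefore
\[
(\delta_0-M/5)*(\delta_0+M_1)\geq\delta_0+(M-1)-M/5-4M/5\geq-1.
\]
Set $\beta:=(\delta_0+M_1)*\psi_J/(1+\int M_1)$. By \eqref{eq:almost}, $|D|(\mu*\beta)\geq-C$.

The first term of \eqref{eq:v} contributes a translate of $\mu*\beta$ to $p_\xi$. The second subtracts the convolution of $\psi$ with a measure of mass at most $4R$, and $|D|$ of this convolution is bounded by $CR$. This proves (a). Property (b) is immediate from \eqref{eq:v} and $|h|\leq C$. Since $\beta\geq\psi_J/2$, we have $v\geq U/2-C$ for $|y|\leq R$, which gives (c).

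\emph{Step 4: proof of (d).} We have $\int|v(y,t)|\,dt\leq2$ for every $y$, so we may assume that $|y|$ exceeds a large constant. Let $S_y:=\{\xi\in[0,1]:H(\xi)\leq|y|^{3/4}\}$. By \eqref{eq:maximal}, its complement in $[0,1]$ has measure at most $C|y|^{-3/2}$.

The map $\xi\mapsto t=y\xi+h(\xi)$ is injective on $S_y$. It sends $\rho1_{S_y}$ to the function $q_y(t)=\rho(\xi)/|y+h'(\xi)|$ on the image of $S_y$, where $|\xi-t/y|\leq C/|y|$. Writing $\rho_y(t):=\rho(t/y)/|y|$, we get
\[
0\leq q_y\leq\rho_y+C|y|^{-5/4}.
\]
Moreover, $q_y$ is supported in an interval of length $2|y|$ and has mass at least $1-C|y|^{-3/2}$. Hence $\|q_y-\rho_y\|_1\leq C|y|^{-1/4}$. We also have $\|\rho_y*\beta-\rho_y*\psi\|_1\leq C/|y|$.

The function $v_1:=q_y*\beta-\rho_y*\psi$ therefore has $\|v_1\|_\infty\leq C/|y|$ and $\|v_1\|_1\leq C|y|^{-1/4}$. Furthermore, $v(y,\cdot)=\chi(y/R)(v_1+v_2)$, where $v_2$ comes from the slopes outside $S_y$ and has $\|v_2\|_1\leq C|y|^{-3/2}$. Since $\min(|v|,v^2)\leq4v_1^2+2|v_2|$, the integral in $t$ is at most $C|y|^{-5/4}$. This is integrable in $y$ at infinity.
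\end{proof}

\subsection{From the plane to dimension four and above}

For $d\geq4$, we bend $v$ along a saddle by setting
\[
V(x):=v(x_3,\,x_4-x_1x_2)\prod_{i\neq3,4}\psi(x_i).
\]
The function $V$ inherits properties (b), (c) and (d) of Lemma~\ref{lem:planar}. It also integrates to zero on every line parallel to the fourth axis.

\begin{lemma}\label{lem:lift}
For every $\theta\in S^{d-1}$, we have $(V^\theta)''\leq CR^2|\theta_4|$.
\end{lemma}

\begin{proof}
Let $c_0:=1/(4\sqrt d)$.

\emph{The case $|\theta_4|\leq c_0$.} Take independent variables $\Xi$, $Z$, $Z'$ with densities $\rho$, $\beta$, $\psi$. Independently, take $Y_i$ with density $\psi$ for $i\neq3,4$, and $Y_3$ with density proportional to $\chi(\cdot/R)$. Let $X$ and $X'$ have $i$th coordinate $Y_i$ for $i\neq 4$, and fourth coordinates
\[
Y_1Y_2+Y_3\Xi+h(\Xi)+Z\qquad\text{and}\qquad Y_1Y_2+Y_3\Xi+Z'.
\]
Then $V$ is $R\int\chi$ times the difference of the densities of $X$ and $X'$.

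Some $i\neq4$ has $|\theta_i|\geq2c_0$. Conditionally on all variables except $Y_i$, both $\theta\cdot X$ and $\theta\cdot X'$ are affine in $Y_i$, with a common slope of modulus at least $c_0$. Their conditional densities thus have third derivatives bounded by $C$, and they differ by a translation of at most $C|\theta_4|$. Hence $|(V^\theta)''|\leq CR|\theta_4|$.

\emph{The case $|\theta_4|>c_0$.} Put $b_i:=\theta_i/\theta_4$ and $t:=x_4-x_1x_2$. Then
\[
\theta\cdot x/\theta_4=(x_1+b_2)(x_2+b_1)+(t+b_3x_3)+\sum_{i\geq5}b_ix_i-b_1b_2.
\]
Let $k$ be the density of $(Y_1+b_2)(Y_2+b_1)$, and let $p:=p_{-b_3}$. The marginal $V^\theta$ is obtained from $k*p$ by convolving with a probability measure and dilating by $\theta_4$. It suffices to prove that $(k*p)''\leq CR^2$.

Let $\psi_1,\psi_2$ be the densities of $Y_1+b_2$ and $Y_2+b_1$, so that $\widehat k(\tau)=\int\psi_1(x)\widehat{\psi_2}(\tau x)\,dx$. A Taylor expansion of $\psi_1$ gives, for $|\tau|\geq1$,
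\[
|\tau|\widehat k(\tau)=\int\psi_1(z/\tau)\widehat{\psi_2}(z)\,dz=\kappa_0+\frac{\kappa_1}{\tau}+O(\tau^{-2}).
\]
Here $\kappa_0=2\pi\psi_1(0)\psi_2(0)\geq0$, and $\kappa_0$, $|\kappa_1|$ and the implied constant are at most $C$. Thus, on the whole line, $|\tau|\widehat k(\tau)-\kappa_0$ differs from $i\kappa_1/(1+i\tau)$ by a function of $L^1$ norm at most $C$. Since $1/(1+i\tau)$ is the Fourier transform of $e^{-s}1_{\{s>0\}}$, we conclude that $|D|k=\kappa_0\delta_0+\ell$ with $\|\ell\|_\infty\leq C$.

Let $m:=|D|p$, so that $m\geq-CR$ by Lemma~\ref{lem:planar}(a). The function $p$ is supported in an interval $[-L,L]$ with $L=CR$, and $\|p\|_1\leq CR$. By \eqref{eq:kernel}, $\int_{|s|\geq2L}|m|\leq C$. Hence the negative part of $m$ has integral at most $CR^2$, and $\int m=0$ gives $\|m\|_1\leq CR^2$. Finally,
\[
-(k*p)''=(|D|k)*m=\kappa_0m+\ell*m\geq-CR^2. \qedhere
\]
\end{proof}

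We now superpose copies of $V$, using the inequalities of Bernstein and Hoeffding in their standard forms \citep[Chapter 2]{blm}.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We work in the cube $(-\frac12,\frac12)^d$. Choose $L=CR$ so that $V$ is supported in $B(0,L)$, and put
\[
w:=J^{-1/8},\quad T:=\frac{\operatorname{diag}(1,1,1,w,1,\dots,1)}{8L},\quad\nu:=\det T,\quad W:=V\circ T^{-1}.
\]
Then $W$ is supported in $B(0,\frac18)\cap\{|x_4|\leq w\}$. Fix a smooth probability density $\phi$ that is supported in $B(0,\frac13)$ and positive on $B(0,\frac14)$. Take independent points $X_i$ with density $\phi$ and independent uniformly distributed rotations $O_i$. For constants $a,b\in(0,1)$ to be chosen, set
\[
W_i(x):=W\bigl(O_i^{-1}(x-X_i)\bigr),\qquad N:=\lceil bJ/\nu\rceil,\qquad u:=\frac aJ\sum_{i=1}^N(W_i-\EE W_i).
\]
The function $u$ is smooth, is supported inside the cube, and has integral zero. For large $J$ we have $bJ\leq N\nu\leq2bJ$ and $J\leq N\leq J^C$. For any measurable $\Phi\geq0$ with $\Phi(0)=0$,
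\begin{equation}\label{eq:compare}
\EE\,\Phi(W_i(x))\leq C\nu\int\Phi(V).
\end{equation}
When $|x|\leq\frac18$, the reverse inequality also holds with $c$ in place of $C$.

\emph{The lower bound on $u$.} Let $Z:=J^{-1}\sum_i\bigl(\min(W_i,1)-\EE\min(W_i,1)\bigr)$. By \eqref{eq:compare} and property (d), we have $\EE(W_i-1)_+\leq C\nu$. Hence
\begin{equation}\label{eq:lower}
\frac ua\geq Z+\frac1J\sum_i(W_i-1)_+-C_1b.
\end{equation}
The variables $\min(W_i(x),1)$ are bounded in modulus by $C$. By \eqref{eq:compare}, (b) and (d), their variances add up to at most $CJ$. Thus $\operatorname{Var}Z(x)\leq C/J$, and Bernstein's inequality gives
\[
\PP(Z(x)\leq-z)\leq e^{-cJz}\qquad\text{for }z\geq1.
\]
For large $J$, the function $Z$ is $5^J$-Lipschitz. Take a union bound over a $5^{-J}$-net of the cube with at most $C5^{dJ}$ points. It shows that $\inf Z\geq-C_2$ with probability tending to one. The constants $C_1,C_2\geq1$ do not depend on $a$ or $b$. With $a:=1/(2C_1+2C_2)$, we get $u\geq-\frac12$ with probability tending to one.

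\emph{The size of $u$.} Let $c_1$ be such that $\lambda_d\{V\geq c_1J\}\geq c/J$, and take $b:=\min(\frac12,c_1/(4C_1))$. Fix $x\in B(0,\frac18)$. By the reverse form of \eqref{eq:compare}, some $W_i(x)$ is at least $c_1J$ with probability at least $1-e^{-cN\nu/J}\geq c$. By Chebyshev's inequality, $\PP(Z(x)<-c_1/4)\leq C/J$. Hence \eqref{eq:lower} gives $\PP(u(x)\geq ac_1/4)\geq c$ for large $J$.

The measure of $\{u\geq ac_1/4\}$ is therefore a random variable in $[0,1]$ whose mean is bounded below. It follows that $\int|u|\geq c_*$ with probability at least $c$, for a constant $c_*>0$.

\emph{The marginals of $u$.} Let $r(\theta):=8L|T\theta|\in[w,1]$ and $\theta':=T\theta/|T\theta|$. Then
\[
W^\theta(s)=\frac{\nu}{|T\theta|}V^{\theta'}\Bigl(\frac{s}{|T\theta|}\Bigr),\qquad|\theta_4'|\leq\frac w{r(\theta)},
\]
and $W^\theta(s)$ vanishes for $|s|>r(\theta)/8$. Lemma~\ref{lem:lift} gives
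\[
(W^\theta)''(s)\leq C\nu R^5\,\Psi(\theta,s),\qquad\Psi(\theta,s):=\frac w{r(\theta)^4}\Bigl(1-\frac{|s|}{r(\theta)}\Bigr)_+.
\]
The function $\Psi$ takes values in $[0,w^{-3}]$ and is $Cw^{-4}$-Lipschitz. Put $\Psi_i(\theta,s):=\Psi(O_i^{-1}\theta,\,s-\theta\cdot X_i)$. The variable $\theta\cdot X_i$ has a bounded density, so
\[
\EE\Psi_i(\theta,s)\leq Cw\int_{S^{d-1}}r(\omega)^{-3}\,d\omega\leq Cw\log(1/w).
\]
In the last step we used that $r(\omega)\geq c(w+\operatorname{dist}(\omega,\{\pm e_4\}))$ and that the sphere has dimension at least three.

By Hoeffding's inequality, $N^{-1}\sum_i\Psi_i(\theta,s)$ exceeds its mean by $\sqrt w$ with probability at most $\exp(-2Nw^7)\leq\exp(-J^{1/8})$. This average vanishes for $|s|>2$. A $w^5$-net of $S^{d-1}\times[-2,2]$ needs only polynomially many points in $J$. With probability tending to one, the average is therefore at most $2\sqrt w$ for all $(\theta,s)$. On this event,
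\[
\frac aJ\sum_i(W_i^\theta)''\leq CR^5\sqrt w\leq CJ^{1/20-1/16}.
\]

It remains to treat the expectations, for which
\[
\bigl((\EE W_i)^\theta\bigr)''(s)=\EE\int(\phi^\theta)''(s-\theta\cdot O_ix)\,W(x)\,dx.
\]
Since $W$ integrates to zero in $x_4$, we may subtract from the first factor its value at $x_4=0$. The modulus of the integral is then at most $Cw\|W\|_1\leq Cw\nu R$. The expectations thus contribute at most $CwR$ to $(u^\theta)''$.

Both contributions tend to zero as $J\to\infty$. For large $J$, all the required properties therefore hold together with positive probability.
\end{proof}

The optimal compression in Lemma~\ref{lem:lines} is what makes this argument work. The union bound over exponentially many points requires division by $J$, and the peaks of $V$ are just high enough to survive that division.

\subsection{Dimension at most three}

The next result shows that the restriction $d\geq4$ in Theorem~\ref{thm:main} is sharp. Radon inversion also produces a dimension threshold in the Busemann--Petty problem \citep{gks}, for the similar reason that concavity controls only two derivatives.

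\begin{theorem}\label{thm:low}
Let $d\leq3$, and let $g,f_1,f_2,\dots$ be probability densities on $\RR^d$. If $F_j\in\LL_d$ for all $j$ and $d_w(F_j,G)\to0$, then $d_{TV}(F_j,G)\to0$.
\end{theorem}

\begin{proof}
Adding independent standard Gaussian coordinates preserves the hypotheses and the total variation distance, so we may take $d=3$. Let $\Omega$ be the interior of the convex hull of the support of $G$. The boundary of a convex set is null, so $G(\Omega)=1$.

Fix a closed ball $B\subset\Omega$. The interval $I_\theta:=\{\theta\cdot x:x\in B\}$ lies in the interior of the support of $G^\theta$. We claim that, for large $j$, the functions $f_j^\theta-g^\theta$ are all absolutely continuous on $I_\theta$, and that
\[
e_j:=\sup_\theta\int_{I_\theta}\bigl|(f_j^\theta-g^\theta)'\bigr|^2\,ds\to0.
\]
By compactness, it suffices to check this along subsequences on which directions $\theta_j$ converge to some $\theta$. Then $f_j^{\theta_j}$ and $g^{\theta_j}$ are log-concave and both converge weakly to $g^\theta$. Lemma~\ref{lem:lc}, applied on a neighborhood of $I_\theta$, and dominated convergence prove the claim.

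Let $\varphi$ be smooth and supported in $B$. By \eqref{eq:radon} and integration by parts,
\[
\int\varphi(f_j-g)=\frac1{8\pi^2}\int_{S^2}\int_{I_\theta}(\varphi^\theta)'\,(f_j^\theta-g^\theta)'\,ds\,d\theta\leq C\sqrt{e_j}\,\|\varphi\|_2.
\]
The last step uses the Cauchy--Schwarz inequality and \eqref{eq:radon} with $u=\varphi$. Thus $f_j-g\to0$ in $L^2(B)$, and hence in $L^1(K)$ for every compact $K\subset\Omega$. Finally, $d_{TV}(F_j,G)\leq\int_K|f_j-g|+G(K^c)$, and $G(K^c)$ can be made arbitrarily small.
\end{proof}

\subsection{Passing sets in dimension four}

In dimension four, the same duality argument loses a logarithm of the resolution. Combined with the coarea argument of \citet{bw}, it turns their lower bound of order $1/\delta_j$ into a stretched exponential.

\begin{theorem}\label{thm:passing}
Let $d=4$, and let $F_j\in\LL_4$ have densities $f_j$, with each pair $(F_j,\Gamma)$ TV-regular. Suppose that $d_{TV}(F_j,\Gamma)\geq\varepsilon>0$ for all $j$, and that $d_w(F_j,\Gamma)<\delta_j$ with $\delta_j\to0$. Then there is $c>0$, depending only on $\varepsilon$, such that for all large $j$ some $t_j\in(0,\delta_j)$ satisfies
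\[
\mathcal H^3\bigl(P_{t_j}(f_j,\gamma)\bigr)\geq\exp\bigl(c\,\delta_j^{-1/3}\bigr).
\]
\end{theorem}

\begin{proof}
Constants may now depend on $\varepsilon$. We take $j$ large and drop it from the notation. Choose $L$ with $\Gamma(B(0,L)^c)<\varepsilon/8$, so that $F(B(0,L)^c)\leq\varepsilon/4$.

\emph{The marginals.} Let $q:=f^\theta-\gamma^\theta$. Lemma~\ref{lem:lc}, applied along arbitrary sequences of directions, shows that $\sup_\theta\|q\|_1\to0$. It also shows that $\log f^\theta$ and its derivative are bounded by $C$ on $I:=[-L-5,L+5]$. By concavity of $\log f^\theta$, we have $q''\leq C$ on $I$ in the sense of distributions. In particular, $q'$ has variation at most $C$ there.

Applying the definition of $d_w$ to half-spaces shows that the primitive $s\mapsto\int_{-\infty}^sq$ is bounded by $2\delta$. Its second differences with step $b$ are thus bounded by $8\delta$. The forward second difference at $s$ is at most $b^2(q'(s)+Cb)$, and the backward one is at least $b^2(q'(s)-Cb)$. Taking $b=\delta^{1/3}$ gives $|q'|\leq C\delta^{1/3}$ on $[-L-4,L+4]$. The bound on the primitive then gives $|q|\leq C\delta^{1/3}$ there as well.

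Fix a smooth $\zeta$ with $1_{[-L-2,L+2]}\leq\zeta\leq1_{[-L-3,L+3]}$, and let $z:=\zeta q$. Then $\|z'\|_\infty\leq C\delta^{1/3}$, and $z'$ has variation at most $C$. For every $\Lambda\geq1$, Plancherel's theorem gives
\begin{equation}\label{eq:dyadic}
\int_{\Lambda\leq|\tau|\leq2\Lambda}|\tau|^3|\widehat z(\tau)|^2\,d\tau\leq C\Lambda\,\|z'(\cdot+1/\Lambda)-z'\|_2^2\leq C\delta^{1/3}.
\end{equation}
The bound $C\delta^{1/3}$ also holds for the integral over $|\tau|\leq1$.

\emph{A test function.} Let $A$ be the closed set defining the passing sets. For $r<1/3$, put $E:=(A\cap B(0,L))^{2r}$. Let $\varphi$ be the convolution of $1_E$ with a fixed smooth probability density on $B(0,1)$, rescaled to $B(0,r)$. Then $0\leq\varphi\leq1$, $\varphi=1$ on $A\cap B(0,L)$, and $\varphi=0$ outside $A^{3r}\cap B(0,L+1)$. Since $\gamma\leq1$,
\begin{equation}\label{eq:testlower}
\int\varphi(f-\gamma)\geq F(A)-\frac\varepsilon4-\Gamma(A^{3r})\geq\frac{3\varepsilon}4-\lambda_4(A^{3r}\setminus A).
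\end{equation}

Now apply \eqref{eq:radon} and split $q=z+(1-\zeta)q$. Differentiating \eqref{eq:kernel} twice shows that $|D|^3\varphi^\theta$ is bounded by $C$ on the support of $1-\zeta$. The second part therefore contributes $o(1)$, uniformly in $r$. For the first part, we have $|\widehat\varphi(\tau\theta)|\leq C|\widehat{1_E}(\tau\theta)|/(1+r|\tau|)$ and
\[
\int_{S^3}\int_\RR|\tau|^3|\widehat{1_E}(\tau\theta)|^2\,d\tau\,d\theta\leq C\lambda_4(E)\leq C.
\]
The Cauchy--Schwarz inequality and \eqref{eq:dyadic}, summed over dyadic $\Lambda$, yield
\begin{align*}
\int\varphi(f-\gamma)&\leq o(1)+C\sup_\theta\Bigl(\int\frac{|\tau|^3|\widehat z(\tau)|^2}{(1+r|\tau|)^2}\,d\tau\Bigr)^{1/2}\\
&\leq o(1)+C\bigl(\delta^{1/3}\log(1/r)\bigr)^{1/2}.
\end{align*}
Take $r:=\exp(-2c\delta^{-1/3})$, with $c$ so small that the right-hand side is eventually at most $\varepsilon/4$. By \eqref{eq:testlower}, $\lambda_4(A^{3r}\setminus A)\geq\varepsilon/2$. By \eqref{eq:coarea}, some $t\in(0,3r)$ has $\mathcal H^3(P_t(f,\gamma))\geq\varepsilon/(6c_3r)$. For large $j$, we have $3r<\delta$ and the last quantity exceeds $\exp(c\delta^{-1/3})$.
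\end{proof}

\section{Illustrative examples}\label{sec:examples}

On the line, \citet{bfw} count oscillations of $f_j$ \emph{around the limit}. Two log-concave densities can cross many times, so Theorem~\ref{thm:main} does not by itself bound this count for the marginals. Our first example does.

\begin{proposition}\label{prop:gauss}
For $d\geq4$ and $G=\Gamma$, the sequence in Theorem~\ref{thm:main} can be chosen so that $f_j^\theta-\gamma^\theta$ has exactly two zeros for every $j$ and every $\theta$.
\end{proposition}

\begin{proof}
Start the construction of $f_j$ from the admissible density $f$ of $N(0,\sigma^2I)$, with $\sigma>1$ close to one. There are $0<s_1<s_2$ such that, for every $\theta$, the function $f^\theta-\gamma^\theta$ is negative for $|s|\leq s_1$, is positive for $|s|\geq s_2$, and has a non-vanishing derivative for $s_1\leq|s|\leq s_2$. Each step of the construction adds a perturbation whose support is fixed before $\eta$ is chosen. By Proposition~\ref{prop:admissible}, its marginals tend to zero in $C^1$. The three strict conditions therefore persist for small $\eta$, and they imply that there are exactly two zeros.
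\end{proof}

These densities are continuous, so the theorem of \citet{bw} applies and the area of their passing sets diverges. In dimension four it does so at least at the rate of Theorem~\ref{thm:passing}. Yet every marginal has one mode and two crossings. By Lemma~\ref{lem:lc}, the marginals also converge in total variation, uniformly over directions.

Our second example shows that log-concavity cannot be relaxed to unimodality in Theorem~\ref{thm:low}, even in the plane. Consider $j$ rectangles centered at the origin, of length $2$ and width $j^{-2}$, with long axes at angles $\pi k/j$ for $k=1,\dots,j$. Let $F_j$ be the average of the uniform laws on them. Every marginal of each of these uniform laws is even and non-increasing in $|s|$, so the same holds for $F_j$. The weak limit $G$ has density $1/(2\pi|x|)$ on the unit disc. The rectangles have total area at most $2/j$, and hence $d_{TV}(F_j,G)\to1$.

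\section{Conclusion}\label{sec:conclusion}

For densities on $\RR^d$, log-concavity of all one-dimensional marginals turns weak convergence to a density into total variation convergence if and only if $d\leq3$. From dimension four on, the implication fails at every possible limiting density, and singular laws are generic in $\LL_d$. The passing sets of \citet{bw} thus detect irregular behavior that can leave every marginal log-concave.

We leave two questions open. First, we do not know whether the exponent $1/3$ in Theorem~\ref{thm:passing} is optimal. Second, one may require all marginals of a fixed dimension $k\geq2$ to be log-concave. Our construction controls only one-dimensional marginals, and we have not determined the threshold in $d$ under this stronger assumption.

\end{document}
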